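\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vP}{\boldsymbol{P}}
\newcommand{\vR}{\boldsymbol{R}}
\newcommand{\vS}{\boldsymbol{S}}
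\newcommand{\vZ}{\boldsymbol{Z}}
\newcommand{\one}{\boldsymbol{1}}

\title{Multi-Agent Fact Checking of Linked Statements:\\ Stable False Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fact-checker without ground truth learns the reliability of its agents by grading them against its own verdicts. We ask whether this loop can settle on a wrong answer when the statements are tied by known parity constraints. The truth is then a word of a binary linear code, and the estimator is the Expectation-Maximization (EM) algorithm that is also used to learn noise rates from syndromes. We show that it can, even with unlimited data from a correct, identifiable model in which every agent is almost always right. Started from equal trust in all agents, the estimator converges to a strict local maximum of the likelihood at which it is confidently wrong, with probability close to one, about a statement that the true rates would let it decide. Such maxima also occur on the decoding lattice of the toric code with faulty measurements. Conversely, if the expected number of wrong reports per round is below an absolute constant, then for every linear code of distance at least three the mean-field dynamics converge to the truth from every better-than-random start.
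\end{abstract}

\section{Introduction}

Verma, Mohajer and Touri \cite{vmt} model a fact-checker that receives reports on a stream of statements from $n$ binary symmetric channels with unknown error rates. They propose an online estimator of these rates and prove that it approaches the equilibria of a mean-field Ordinary Differential Equation (ODE). They conjecture that the only interior equilibria are the truth, its mirror image, and the uninformative point. Behind the conjecture lies a basic question. If the agents are known to be better than random, can a fact-checker that learns from its own verdicts be stably wrong?

In \cite{vmt} all agents examine one statement, so the correct answers form a word of the repetition code. We study the question when the agents examine different statements that are linked by parity constraints, as the entries of a ledger are linked by its balances. Both the estimator and its Lyapunov function carry over to this setting. Our contributions are as follows.
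\begin{enumerate}[label=\roman*.]
\item \textit{False Equilibria}: We construct codes with arbitrarily many stable false equilibria at which the verdict on a target statement is almost always wrong. Each agent takes part in only two constraints, all error rates are arbitrarily small, and the uniform initialization is attracted to one of these equilibria.
\item \textit{A Standard Lattice}: We transfer the phenomenon to the three-dimensional decoding lattice of the toric code.
\item \textit{Global Convergence}: We prove that no false equilibrium exists, for any code of distance at least three, if the error rates sum to less than an absolute constant. By the first result, this condition is optimal up to the value of the constant.
\end{enumerate}
For the repetition code, our results establish uniqueness of the better-than-random equilibrium when the total error is small. They neither prove nor contradict the conjecture of \cite{vmt} at higher noise.

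\textbf{Organization of the Paper}: Sections~\ref{sec:problem} and~\ref{sec:estimator} define the model and the estimator. Section~\ref{sec:main} states the theorems and Section~\ref{sec:proof} proves them. The supporting lemmas are proved in the appendices.

\textbf{Related Work}: The estimator of \cite{vmt} is an online EM algorithm \cite{cm} for a symmetric version of the Dawid--Skene model \cite{ds}. Population EM is known to converge globally for balanced mixtures of two Gaussians \cite{xhm,dtz} and for Gaussian models with one latent node \cite{ddk}. It can fail for mixtures of three Gaussians \cite{jin}, where the components are wrongly allocated among the clusters. The mechanism here is different: the E-step acts as a rounding map.

Our model is also that of noise estimation in error correction, where independent faults are seen only through their syndrome. Wagner et al.\ proposed EM for this task \cite{w21} and proved identifiability \cite{w22}. Likelihood methods are now applied to large detector error models \cite{cao,howe}, and Cao et al.\ \cite{cao} prove a local convergence result. We are not aware of an earlier example of a spurious local maximum of this population likelihood at better-than-random rates. Our construction passes through a Poisson model of the kind introduced in network tomography by Vardi \cite{vardi}, whose finite-sample likelihood is known not to be concave.

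\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors; $\one$ is the all-one vector. $\Poi(\mu)$ is the Poisson law with mean $\mu$. For functions on a finite abelian group, $*$ denotes convolution, $\delta_0$ is its identity, and $\exp_*(u)=\sum_{k\ge0}u^{*k}/k!$. Logarithms are natural.

\section{Problem Formulation}\label{sec:problem}

Let $H$ be a known matrix over $\F_2$ with columns $h_1,\dots,h_n$, and let $\Gcal$ be their span. The rows of $H$ are called \emph{checks}. In round $t$, the truth values of $n$ statements form a hidden vector $\vS(t)$, uniform on the code $\ker H$ and independent across rounds.

\textbf{Model for the fact checker:} Agent $i$ reports on statement $i$. The fact-checker observes $\vR(t)=\vS(t)+\vZ(t)$, where the errors $Z_i(t)$ are independent of each other and of the source, and $\Pr(Z_i(t)=1)=\pi_i$. The vector $\vpi\in(0,\frac12)^n$ is unknown. Probabilities computed with a trial vector $\vx$ in place of $\vpi$ are written $\Pr(\cdot\,;\vx)$.

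\textbf{Properties of the output distribution:} Given the \emph{syndrome} $H\vR=H\vZ$, the report $\vR$ is uniform on a coset of the code and independent of $\vZ$. All information about $\vpi$ is therefore carried by
\[
g_{\vx}(s):=\Pr(H\vZ=s;\vx),\qquad s\in\Gcal .
\]

\begin{assum}\label{as:dist}
The columns of $H$ are nonzero and distinct, that is, the code has minimum distance at least three.
\end{assum}
For the repetition code this says $n\ge3$. The following fact is known \cite{w22}; Appendix~\ref{app:basic} recalls its short proof.

\begin{lem}\label{lem:ident}
Under Assumption~\ref{as:dist}, the map $\vx\mapsto g_{\vx}$ is injective on $[0,\frac12)^n$.
\end{lem}

\textbf{Verdicts:} A \emph{target statement} is a parity $\langle\vw,\vS\rangle$ with $\vw\in\F_2^n$. A fact-checker with estimate $\vx$ announces the value that is more likely under $\Pr(\cdot\mid\vR;\vx)$. Let $\err(\vx)$ be the true probability that this verdict is wrong. Let $\omega(\vx)$ be the true expectation of the posterior probability that it assigns to the wrong value. Then $\err(\vpi)$ is the Bayes error. A correct verdict leaves at most $\frac12$ on the wrong value, so
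\begin{equation}\label{eq:err}
\err(\vx)\ge 2\omega(\vx)-1 .
\end{equation}

An important special case is the \emph{cycle code} of a simple graph. Its agents are the edges, and each vertex checks that the incident statements sum to zero. Cycle codes satisfy Assumption~\ref{as:dist}, and they are the codes decoded by matching.

\begin{prob}\label{prob}
Determine when the estimator of Section~\ref{sec:estimator} has $\vpi$ as its only equilibrium in $(0,\frac12)^n$, and whether other equilibria can attract it and corrupt its verdicts.
\end{prob}

\section{Estimator}\label{sec:estimator}

The fact-checker moves each estimate toward the posterior probability that the agent has just erred:
\begin{equation}\label{eq:online}
P_i(t+1)=(1-\eta_t)P_i(t)+\eta_t\,\Pr\big(Z_i(t+1)=1\mid\vR(t+1);\vP(t)\big).
\end{equation}
For the repetition code this is the update rule of \cite{vmt}. Its mean-field ODE is
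\begin{equation}\label{eq:ode}
\dot\vx=\vf(\vx),\qquad f_i(\vx):=\E\big[\Pr(Z_i=1\mid\vR;\vx)\big]-x_i ,
\end{equation}
and \emph{population EM} is the iteration of the map $\Phi(\vx):=\vx+\vf(\vx)$. Let $V(\vx):=\Dkl(g_{\vpi}\|g_{\vx})$, which is the negative population log-likelihood up to a constant. Differentiating $g_{\vx}$ gives, as in \cite{vmt},
\begin{equation}\label{eq:grad}
f_i(\vx)=-x_i(1-x_i)\,\partial_iV(\vx).
\end{equation}
Thus $V$ decreases along \eqref{eq:ode}, the interior equilibria are the critical points of $V$, and a critical point with positive definite Hessian is asymptotically stable.

\subsection{Representation by Poisson Jumps}
For $\vx\in[0,\frac12)^n$ put $y_i=-\frac12\log(1-2x_i)$ and $Y=\sum_iy_i$. A $\Poi(y_i)$ variable is odd with probability $x_i$. We may therefore generate the syndrome by adding each column $h_i$ an independent $\Poi(y_i)$ number of times. We call these additions \emph{jumps} and denote their total number by $J$. Regard $\vy$ as the function on $\Gcal$ that equals $y_i$ at $h_i$ and zero elsewhere. Then
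\begin{equation}\label{eq:exp}
g_{\vx}=\exp_*(\vy-Y\delta_0).
\end{equation}
The corresponding quantities for $\vpi$ are denoted by $\boldsymbol\tau$ and $T$. If $V(\vx)<\infty$, then $g_{\vx}>0$ on $\Gcal$. Since $\partial g_{\vx}/\partial y_i=g_{\vx}(\cdot+h_i)-g_{\vx}$, we get
\begin{equation}\label{eq:F}
f_i(\vx)=\frac{x_i(1-x_i)}{1-2x_i}\big(F_i(\vx)-1\big),\qquad
F_i(\vx):=\sum_{s\in\Gcal}g_{\vpi}(s)\frac{g_{\vx}(s+h_i)}{g_{\vx}(s)} .
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the positive answer to Problem~\ref{prob}. It needs no sparsity of the code, no lower bound on the rates, and no truncation of the estimates.

\begin{thm}[Global Convergence]\label{thm:pos}
There is an absolute constant $c>0$ with the following property. For every code satisfying Assumption~\ref{as:dist} and every $\vpi\in(0,\frac12)^n$ with $\sum_i\pi_i\le c$, the only equilibrium of \eqref{eq:ode} in $(0,\frac12)^n$ is $\vpi$. Every solution that starts in $(0,\frac12)^n$ converges to $\vpi$.
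\end{thm}

Our main theorem shows what can happen when the total error is larger.

\begin{thm}[Stable False Equilibria]\label{thm:neg}
For every $\eps\in(0,\frac12)$ and $M\in\mathbb N$ there are a cycle code, a target statement, and $\vpi\in(0,\eps)^n$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\err(\vpi)\le\eps$, and each check is violated with probability at most $\eps$.
\item $V$ has $M$ critical points $\vx^{(1)},\dots,\vx^{(M)}\in(0,\eps)^n$ with positive definite Hessians. Each satisfies $\omega(\vx^{(r)})\ge1-\eps$ and $\err(\vx^{(r)})\ge1-\eps$.
\item Let $\pi_{\rm av}$ be the average of the $\pi_i$, and let $p\in[\eps\pi_{\rm av},\pi_{\rm av}/\eps]$. Started at $p\one$, both the ODE and population EM converge to $\vx^{(1)}$. The online estimator \eqref{eq:online} does so with probability at least $1-\eps$ if $\eta_t=1/(t+t_0)$ and $t_0$ is large enough.
\end{enumerate}
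In addition, either one of the following can be arranged for all $r\in[M]$:
\begin{enumerate}[label=(\alph*)]
\item $g_{\vx^{(r)}}$ is within total variation distance $\eps$ of $g_{\vpi}$;
\item $V(\vx^{(r)})\ge M$, and $x_i^{(r)}\ge M\pi_i$ for half of the agents.
\end{enumerate}
For fixed $\eps$ and $M$, the examples form an infinite family of regular graphs in which $\sum_i\pi_i$ is constant and $\max_i\pi_i$ is $O(\mathrm{degree}^{-2})$.
\end{thm}

In case (a), the false model reproduces the reports almost perfectly and yet reverses the verdict. In case (b), the local maxima of the likelihood are arbitrarily poor. Together, the two theorems identify the scale at which false equilibria first appear.

\begin{cor}
Let $b^\star$ be the supremum of all $b$ such that, for every code satisfying Assumption~\ref{as:dist}, the condition $\sum_i\pi_i\le b$ makes $\vpi$ the only equilibrium in $(0,\frac12)^n$. Then $0<b^\star<\infty$. No code-independent bound on the individual rates, or on the probabilities of violating individual checks, gives this guarantee.
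\end{cor}

The obstacle is the likelihood landscape and not a lack of information. For a cycle code, the rates are explicit functions of the first two moments of the syndrome \cite{spitz}.

The graphs in Theorem~\ref{thm:neg} have large degree, but this is not essential. Let $\Lambda_q$ be the cubic lattice on $\mathbb Z_q\times\mathbb Z_q\times[q]$, the decoding graph of the toric code with faulty measurements \cite{dennis}. Its \emph{logical statement} is the parity of the edges that join first coordinate $q-1$ to first coordinate $0$.

\begin{thm}[Toric Code Lattice]\label{thm:lattice}
For every $\eps\in(0,\frac12)$ and all large $q$, the cycle code of $\Lambda_q$ has a nonempty open set of rates $\vpi\in(0,\frac12)^n$ with the following property. The logical statement satisfies $\err(\vpi)\le\eps$, while $V$ has a local minimizer $\vx$ on $[0,1]^n$ with $V(\vx)>0$ and $\err(\vx)\ge1-\eps$.
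\end{thm}

The rates in Theorem~\ref{thm:lattice} are very uneven, and some are close to $\frac12$.

\section{Proof of Main Theorems}\label{sec:proof}

The argument has four parts.
\begin{enumerate}[label=(\arabic*)]
\item For Theorem~\ref{thm:pos}, a correlation inequality and an exponential moment bound show that an equilibrium has small total rate (Lemmas~\ref{lem:griffiths} and~\ref{lem:total}). A convolution estimate then gives uniqueness (Lemma~\ref{lem:unique}).
\item For Theorem~\ref{thm:neg}, we build a graph whose syndrome reveals sums of neighboring error counts (Lemma~\ref{lem:limit}). These sums determine the counts up to one integer shift, and the E-step chooses the shift by rounding (Lemma~\ref{lem:round}).
\item Each plateau of the rounding map that we use yields a fixed point. Symmetry shows that it is a strict local minimum in all $n$ directions (Lemma~\ref{lem:hess}).
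\item Theorem~\ref{thm:lattice} follows by drawing this graph inside the lattice.
\end{enumerate}

\subsection{Rare Errors}
Call $\vx\in[0,\frac12)^n$ \emph{stationary} if $V(\vx)<\infty$ and $F_i(\vx)\le1$ for all $i$, with equality whenever $x_i>0$. The next three lemmas use Assumption~\ref{as:dist} and are proved in Appendix~\ref{appendix:rare}. Their constants are absolute.

\begin{lem}\label{lem:griffiths}
Let $T\le\frac12$, $\vx\in[0,\frac12)^n$, $V(\vx)<\infty$, and $\rho_i:=g_{\vx}(h_i)/g_{\vx}(0)$. Then $\rho_i\ge x_i$, and $\rho_i>2T$ implies $F_i(\vx)<1$.
\end{lem}

\begin{lem}\label{lem:total}
If $T$ is small enough, every stationary point satisfies $\boldsymbol\tau\le e^{T+Y}g_{\vx}$ on $\Gcal$ and $Y\le CT\log(1/T)$.
\end{lem}

\begin{lem}\label{lem:unique}
If $T$ is small enough, the only stationary point is $\vpi$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
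For small $c$ we have $T\le2c$. By \eqref{eq:F}, an equilibrium in $(0,\frac12)^n$ is stationary, so it equals $\vpi$ by Lemma~\ref{lem:unique}.

Consider a solution starting in $(0,\frac12)^n$. Its coordinates stay positive because $f_i\ge-x_i$. By Lemma~\ref{lem:griffiths}, $f_i<0$ whenever $2T<x_i<\frac12$. Since $V$ decreases, the solution stays in a compact subset of $[0,\frac12)^n$ on which $g_{\vx}>0$.

Substituting $x_i=\sin^2\varphi_i$ turns \eqref{eq:grad} into $\dot{\boldsymbol\varphi}=-\frac14\nabla_{\boldsymbol\varphi}V$. A trajectory of an analytic gradient flow that stays in a compact subset of its domain converges \cite{loj}. The limit is an equilibrium, so $F_i=1$ at each of its positive coordinates. If a coordinate of the limit were zero with $F_i>1$, then $x_i(t)$ would eventually be increasing by \eqref{eq:F}, and could not tend to zero. Hence the limit is stationary and equals $\vpi$.
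\end{proof}

\subsection{A Ring of Layers and Its Poisson Limit}
Fix $\beta\in[0,1)$. Let $\lambda$ be a large integer, let $m=\lceil\lambda^{3/2}\rceil$, and let $d=d(\lambda)$ be a positive odd integer with $d/\lambda\to\beta$.

The graph $G_N$ has vertex \emph{classes} $W_1,\dots,W_{2m}$ of size $2N$, arranged in a cycle. \emph{Layer} $\ell$ consists of all $4N^2$ edges between $W_\ell$ and $W_{\ell+1}$. The target statement is the parity of layer $1$. The true rates are
\[
\pi_i=\frac{\lambda-d}{4N^2}\ \text{ on odd layers},\qquad
\pi_i=\frac{\lambda+d}{4N^2}\ \text{ on even layers}.
\]

Split every class into two \emph{cells} of size $N$. This splits every layer into four \emph{blocks} of $N^2$ edges. A \emph{block-constant} estimate has $x_i=z_\kappa/N^2$ on block $\kappa$, for some $\vz\in(0,\infty)^{8m}$. Write $V_N(\vz)$ and $\omega_N(\vz)$ for $V$ and $\omega$ at this estimate, and let $\vz^\circ$ describe the truth.

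In the \emph{limit model}, block $\kappa$ has an independent count $n_\kappa\sim\Poi(z_\kappa)$. For each cell, we observe the sum of the counts of the four blocks that touch it. Let $p_{\vz}$ be the law of these observations, and let $V_\infty(\vz)=\Dkl(p_{\vz^\circ}\|p_{\vz})$. Let $\omega_\infty(\vz)$ be the true expectation of the posterior probability of the wrong parity for the count of layer $1$.

\begin{lem}\label{lem:limit}
Fix $\lambda$ and let $N\to\infty$. Locally uniformly in $\vz$, the gradient and Hessian of $V_N$ converge to those of $V_\infty$, and $\omega_N\to\omega_\infty$. The law of the numbers of violated checks in the cells converges to $p_{\vz}$ in total variation, also locally uniformly.
\end{lem}
The proof is given in Appendix~\ref{app:limit}.

\subsection{The E-Step as a Rounding Map}
Let $A_1,B_1,\dots,A_m,B_m$ be the total counts of the successive layers in the limit model. Under the truth, $A_i\sim\Poi(\lambda-d)$ and $B_i\sim\Poi(\lambda+d)$. The total count of a class is the sum of its two adjacent layer counts.

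Call $\vz$ \emph{layer-constant} if the four blocks of each layer have equal rates. For such $\vz$, given the layer counts, the count of each class is split between its cells binomially, independently across classes. Only the class counts are then informative.

Denote the layer totals of $\vz$ by $a_1,b_1,\dots,a_m,b_m$, and put $A_i'=A_i+d$ and $B_i'=B_i-d$. Both of these have mean $\lambda$. The layer counts compatible with the class counts are exactly the nonnegative vectors $(A_i'+k,\,B_i'-k)_{i\in[m]}$ with $k\in\mathbb Z$. The true one is $k=-d$. The posterior weight of $k$ is
\begin{equation}\label{eq:weights}
\mu_k\ \propto\ \frac{e^{m\gamma k}}{\prod_i(A_i'+k)!\,(B_i'-k)!},\qquad
\gamma:=\frac1m\sum_i\log\frac{a_i}{b_i}.
\end{equation}
Write $\langle\cdot\rangle$ for the posterior mean and set $K(\gamma):=\E\langle k\rangle$. Let $\bar V$ be the divergence between the laws of the class counts, as a function of the layer totals. It equals $V_\infty$ on layer-constant points. The posterior mean counts have expectations $\lambda\pm K$, so
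\begin{equation}\label{eq:barV}
\frac{\partial\bar V}{\partial a_i}=1-\frac{\lambda+K(\gamma)}{a_i},\qquad
\frac{\partial\bar V}{\partial b_i}=1-\frac{\lambda-K(\gamma)}{b_i},\qquad
K'(\gamma)=m\,\E\big[\langle k^2\rangle-\langle k\rangle^2\big].
\end{equation}

The next lemma, proved in Appendix~\ref{app:round}, is the core of the construction. If the estimate is near $a_i=\lambda+j$ and $b_i=\lambda-j$, the E-step imputes the shift $j$, and the imputed counts confirm the estimate.

\begin{lem}\label{lem:round}
Fix $j\in\mathbb Z$. For all large $\lambda$ and all $\gamma$ with $|\lambda\gamma-2j|\le(1-\beta)/2$, we have $\E\langle(k-j)^2\rangle\le\lambda^{-10}$. In particular, $|K(\gamma)-j|\le\lambda^{-5}$ and $0\le K'(\gamma)\le m\lambda^{-10}$.
\end{lem}

\subsection{False Equilibria}
The following lemma, proved in Appendix~\ref{app:hess}, controls the directions that break the symmetry.

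\begin{lem}\label{lem:hess}
Fix $\lambda$. Let $\vz_N$ be layer-constant points converging to $\vz_\infty\in(0,\infty)^{8m}$, and suppose that the Hessian of $\bar V$ at the layer totals of $\vz_\infty$ is positive definite. Then, for large $N$, the full $n\times n$ Hessian of $V$ at $\vz_N$ is positive definite.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
For (a), take $\beta=0$ and $d=1$. For (b), take $\beta\in(0,1)$ with $1/(1-\beta)>M$. We choose first $\lambda$ and then $N$ sufficiently large. Note that $\sum_i\pi_i=2m\lambda$, $\pi_{\rm av}=\lambda/(4N^2)$, and the degree is $4N$. This gives the last assertion of the theorem.

\emph{The Bayes error.} In the limit model the differences $A_1-A_i$ are observed. The integer nearest to $\lambda-d+\frac1m\sum_i(A_1-A_i)$ equals $A_1$, except with probability at most $4\lambda/m$, by Chebyshev's inequality. The same rule applies to $G_N$, because the probability that two jumps share a vertex tends to zero with $N$. Each check is violated with probability at most $\lambda/N$. This proves (i).

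\emph{Fixed points.} Permutations within classes and rotation by two layers preserve $\vpi$. Hence $\Phi$ preserves the two-parameter family with all $a_i=a$ and all $b_i=b$. By \eqref{eq:grad}, \eqref{eq:barV} and Lemma~\ref{lem:limit}, its restriction $\Phi_N$ to this family converges locally in $C^1$ to
\[
\Phi_\infty(a,b)=\big(\lambda+K(\gamma),\ \lambda-K(\gamma)\big),\qquad \gamma=\log(a/b).
\]
Let $\delta=\eps(1-\beta)/8$. For $j\in\{0,2,\dots,2M-2\}$ define the rectangle
\[
\Rcal_j=\Big\{(a,b):\ \Big|\frac{a-b}2-j\Big|\le\delta,\ \ \frac{a+b}2\in I_j\Big\},
\]
where $I_0=[\eps\lambda,\lambda/\eps]$ and $I_j=[\lambda-1,\lambda+1]$ for $j>0$.

On $\Rcal_j$ we have $|\lambda\gamma-2j|\le(1-\beta)/4+o(1)$ as $\lambda\to\infty$. By Lemma~\ref{lem:round}, $\Phi_\infty$ maps $\Rcal_j$ to within $\lambda^{-5}$, in each coordinate, of its interior point $(\lambda+j,\lambda-j)$, and has Lipschitz constant $o(1)$ there. For large $N$, therefore, $\Phi_N$ maps $\Rcal_j$ into itself and is a $\frac12$-contraction. Its fixed point converges to that of $\Phi_\infty$. We call the corresponding equilibrium $\vx^{(r)}$, where $j=2r-2$. Its coordinates are $O(N^{-2})$.

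\emph{Stability.} By \eqref{eq:barV}, the Hessian of $\bar V$ at the limiting fixed point is
\[
\mathrm{diag}(1/a,1/b,\dots,1/a,1/b)-\frac{K'(\gamma)}m\,\vv\vv^\top,\qquad
\vv=(1/a,-1/b,\dots,1/a,-1/b).
\]
It is positive definite because $K'(\gamma)(1/a+1/b)<1$. Lemma~\ref{lem:hess} now shows that the Hessian of $V$ at $\vx^{(r)}$ is positive definite.

\emph{Verdicts.} The shift $k=j$ imputes the count $A_1+d+j$ to layer $1$. Since $d+j$ is odd, this count has the wrong parity. Thus $\omega_\infty\ge1-\lambda^{-10}$ at the limiting fixed point. Lemma~\ref{lem:limit} and \eqref{eq:err} complete the proof of (ii).

\emph{Convergence.} The points $p\one$ in (iii) lie in $\Rcal_0$, so population EM converges from them to $\vx^{(1)}$. The ODE reads $(\dot a,\dot b)=\Phi_N(a,b)-(a,b)$. It preserves the convex set $\Rcal_0$, and the distance to the fixed point decays at rate at least $\frac12$.

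For the online estimator we use the lock-in theorem \cite[Chapter~4]{borkar}. Consider a stochastic approximation with a $C^1$ mean field, bounded martingale-difference noise, and steps $1/(t+t_0)$. If it starts in the basin of an asymptotically stable equilibrium, it converges to that equilibrium with probability tending to one as $t_0\to\infty$, uniformly over compact sets of starting points. This applies to \eqref{eq:online} and proves (iii).

\emph{Case (a).} A direct computation gives
\[
\chi^2\big(\Poi(\mu-1)+1\,\big\|\,\Poi(\mu)\big)=e^{1/\mu}\big(1-\mu^{-1}+\mu^{-2}\big)-1=O(\mu^{-2}).
\]
By the triangle inequality for the Hellinger distance, the laws of $A_i'+j$ and $B_i'-j$ are within $O(1/\lambda)$ of $\Poi(\lambda+K)$ and $\Poi(\lambda-K)$, where $K$ is taken at the limiting fixed point. The squared Hellinger distance between the two product laws is thus $O(m/\lambda^2)=o(1)$.

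The shift does not change the class counts, so their two laws are close in total variation. For layer-constant rates, the syndrome of $G_N$ is uniform given the numbers of violated checks in the classes. Lemma~\ref{lem:limit} now gives (a).

\emph{Case (b).} On odd layers, $x_i^{(r)}/\pi_i$ is arbitrarily close to $1/(1-\beta)$. The observed differences $(A_{2i-1}-A_{2i})/\sqrt{2\lambda}$ are independent. As $\lambda\to\infty$, they tend to $\mathcal N(0,1-\beta)$ under the truth and to $\mathcal N(0,1)$ under the limiting fixed point. Data processing and lower semicontinuity of divergence give $\bar V\ge c_\beta m$ there, with $c_\beta>0$. The same two properties and Lemma~\ref{lem:limit} give $V(\vx^{(r)})\ge M$ for large $N$.
\end{proof}

\subsection{Transfer to the Lattice}
\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Take $G=G_N$, its rates $\vpi^G$, and a false equilibrium $\vx^G$ from Theorem~\ref{thm:neg} with accuracy $\eps/4$. Let $V_G$ be its Lyapunov function.

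\emph{Embedding.} Replace each vertex of $G$ by a path, so that all degrees become at most three. Draw the result without crossings, using axis-parallel polygonal arcs, in the solid torus $(\R/\mathbb Z)\times(0,1)^2$. Place the classes in cyclic order, so that only the arcs of layer $1$ cross the plane with first coordinate $0$, once each. For large $q$, rounding the drawing to the lattice gives an \emph{induced} subgraph $L$ of $\Lambda_q$.

Mark one lattice edge on the arc of each edge of $G$. For layer $1$, mark the edge that belongs to the logical statement. The unmarked edges of $L$ form disjoint trees, one for each vertex of $G$. Every edge outside $L$ has an endpoint outside $L$.

Let $\vpi^0$ equal $\vpi^G$ on marked edges, $\frac12$ on tree edges, and $0$ outside $L$. Define $\vx^0$ from $\vx^G$ in the same way. Summing the checks over each tree gives the syndrome of $G$. Under both $\vpi^0$ and $\vx^0$, the full syndrome is uniform on the compatible patterns supported in $L$, given the marked errors. Hence $\err(\vpi^0)\le\eps/4$ and $\omega(\vx^0)\ge1-\eps/4$.

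\emph{The point $\vx^0$ is a strict local minimizer when the truth is $\vpi^0$.} The laws $g_{\vx^0}$ and $g_{\vpi^0}$ have the same support, so $V$ is smooth near $\vx^0$. For an edge $i$ outside $L$, we have $g_{\vx^0}(s+h_i)=0$ for $s$ in this support, so $\partial_iV(\vx^0)=1$. It therefore suffices to consider nearby $\vx$ that vanish outside $L$.

For these, the chain rule writes $V(\vx)$ as $V_G$ at the marked coordinates plus a nonnegative conditional divergence. The first term has a strict local minimum at $\vx^G$. Suppose that the marked coordinates equal $\vx^G$ and that $x_i\ne\frac12$ for a tree edge $i$. The sum of the checks on one side of $i$ in its tree is then biased under $\vx$. Under $\vpi^0$ it is uniform given the syndrome of $G$. So the second term is positive, which proves the claim.

\emph{Perturbation.} Write $\mathcal H_{\vpi}(\vx)=-\sum_sg_{\vpi}(s)\log g_{\vx}(s)$, which differs from $V$ by a constant. Choose a small closed ball $B\subset[0,1]^n$ around $\vx^0$, so that $\mathcal H_{\vpi^0}\ge\mathcal H_{\vpi^0}(\vx^0)+\nu$ on its relative boundary for some $\nu>0$.

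Let $\vpi\in(0,\frac12)^n$ and $\zeta=\|\vpi-\vpi^0\|_\infty\to0$. Then $g_{\vpi}\ge(1-o(1))g_{\vpi^0}$, so $\mathcal H_{\vpi}\ge(1-o(1))\mathcal H_{\vpi^0}$ everywhere. Let $\vx'$ be $\vx^0$ with its zero coordinates replaced by $\zeta$. The syndromes outside the support of $g_{\vpi^0}$ have true probability $O(\zeta)$, and each has $g_{\vx'}\ge\zeta^n$. Thus $\mathcal H_{\vpi}(\vx')=\mathcal H_{\vpi^0}(\vx^0)+o(1)$.

For small $\zeta$, the minimum of $\mathcal H_{\vpi}$ over $B$ is consequently attained at a point $\vx$ in the relative interior of $B$. The Bayes error is continuous in $\vpi$, and posteriors on the support of $g_{\vpi^0}$ are continuous near $\vx^0$. For small $B$ and $\zeta$, we get $\err(\vpi)\le\eps$ and $\omega(\vx)\ge1-\eps/2$, so $\err(\vx)\ge1-\eps$ by \eqref{eq:err}. Finally, $V(\vx)\ge V_G(\vx^G)-o(1)>0$.
\end{proof}

\section{Conclusion and future work}
For linked statements, a fact-checker that learns from its own verdicts can be stably and confidently wrong, although the model is correct and identifiable and each agent is nearly perfect. Uniformly over codes, this is excluded when the expected number of wrong reports per round is below an absolute constant, and it is possible when that number is a larger constant. We have not determined the critical value $b^\star$. Theorem~\ref{thm:pos} concerns the mean-field ODE, and we make no almost sure claim there for the online estimator. Our examples are nonplanar. It would be interesting to know whether cycle codes of planar graphs, which include the repetition code, can have false equilibria.

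\begin{thebibliography}{99}\small
\bibitem{borkar} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{cao} H.~Cao, D.~Feng, Z.~Lu, C.~Ye, and F.~Pan. Differentiable maximum likelihood noise estimation for quantum error correction. arXiv:2602.19722, 2026.
\bibitem{cm} O.~Capp\'e and E.~Moulines. On-line expectation--maximization algorithm for latent data models. \emph{J. R. Stat. Soc. B}, 71(3), 2009.
\bibitem{ddk} Y.~Dagan, C.~Daskalakis, and A.~V. Kandiros. EM's convergence in Gaussian latent tree models. In \emph{COLT}, 2022.
\bibitem{dtz} C.~Daskalakis, C.~Tzamos, and M.~Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. In \emph{COLT}, 2017.
\bibitem{ds} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{J. R. Stat. Soc. C}, 28(1), 1979.
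\bibitem{dennis} E.~Dennis, A.~Kitaev, A.~Landahl, and J.~Preskill. Topological quantum memory. \emph{J. Math. Phys.}, 43(9), 2002.
\bibitem{howe} B.~Howe et al. TCBP-JOBS: GPU-accelerated quantum error correction decoding and noise learning with near-optimal accuracy. arXiv:2611.21321, 2026.
\bibitem{jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In \emph{NeurIPS}, 2016.
\bibitem{ks} D.~G. Kelly and S.~Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{J. Math. Phys.}, 9(3), 1968.
\bibitem{loj} S.~\L{}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
\bibitem{spitz} S.~T. Spitz, B.~Tarasinski, C.~W.~J. Beenakker, and T.~E. O'Brien. Adaptive weight estimator for quantum error correction in a time-dependent environment. \emph{Adv. Quantum Technol.}, 1(1), 2018.
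\bibitem{vardi} Y.~Vardi. Network tomography: Estimating source-destination traffic intensities from link data. \emph{J. Amer. Statist. Assoc.}, 91(433), 1996.
\bibitem{vmt} A.~Verma, S.~Mohajer, and B.~Touri. Multi-agent fact checking. arXiv:2503.02116, 2025.
\bibitem{w21} T.~Wagner, H.~Kampermann, D.~Bru\ss, and M.~Kliesch. Optimal noise estimation from syndrome statistics of quantum codes. \emph{Phys. Rev. Research}, 3:013292, 2021.
\bibitem{w22} T.~Wagner, H.~Kampermann, D.~Bru\ss, and M.~Kliesch. Pauli channels can be estimated from syndrome measurements in quantum error correction. \emph{Quantum}, 6:809, 2022.
\bibitem{xhm} J.~Xu, D.~Hsu, and A.~Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. In \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section{Identifiability}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:ident}]
By \eqref{eq:exp}, every character $\chi$ of $\Gcal$ satisfies
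\begin{equation}\label{eq:fourier}
\sum_sg_{\vx}(s)\chi(s)=\exp\Big(\sum_iy_i\chi(h_i)-Y\Big).
\end{equation}
Taking logarithms and inverting the Fourier transform recovers the function $\vy-Y\delta_0$. By Assumption~\ref{as:dist}, its value at $h_i$ is $y_i$.
\end{proof}

\section{Proof of Results on Rare Errors}\label{appendix:rare}
Throughout this appendix, $g=g_{\vx}$, and $\E_k$ denotes expectation for the jump process with rates $k\vy$. The syndrome of this process has law $g^{*k}$. Its density relative to the process with $k=1$ is $e^{-(k-1)Y}k^J$, which increases with $J$. Hence, for every integer $k\ge1$ and every increasing function $\phi$,
\begin{equation}\label{eq:tilt}
\frac{g^{*k}(s)}{g(s)}\le\E_1[k^J\mid s],\qquad
\E_1[\phi(J)\mid s]\le\E_k[\phi(J)\mid s].
\end{equation}
We also use $g(0)\ge e^{-Y}$ and $g\ge e^{-Y}\vy$, together with their analogues for $g_{\vpi}$.

\begin{proof}[Proof of Lemma~\ref{lem:griffiths}]
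Let $g'$ be the syndrome law with agent $i$ removed. Then $g(h_i)\ge x_ig'(0)+x_ig'(h_i)\ge x_ig(0)$, so $\rho_i\ge x_i$.

By \eqref{eq:fourier}, $g(s)/g(0)$ is the mean of $\chi(s)$ when $\chi$ is drawn with probability proportional to $\exp(\sum_iy_i\chi(h_i))$. This law has full support and $h_i\neq0$, so $\rho_i<1$.

The second Griffiths inequality \cite{ks} states that, for such a law with $y_i\ge0$, the variables $\chi(s)$ and $\chi(s')$ have nonnegative covariance for all $s,s'$. Applied to $s+h_i$ and $h_i$, it gives $g(s+h_i)/g(s)\le1/\rho_i$. With $p_0=g_{\vpi}(0)$ we obtain
\[
F_i-1\le p_0\rho_i+\frac{1-p_0}{\rho_i}-1=\frac{(\rho_i-1)\big(p_0\rho_i-(1-p_0)\big)}{\rho_i}.
\]
This is negative when $\rho_i>2T$, because $(1-p_0)/p_0\le e^T-1\le2T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
Keeping only the term $s=h_i$ in $F_i\le1$ gives $g_{\vpi}(h_i)g(0)\le g(h_i)$. Hence $\boldsymbol\tau\le e^{T+Y}g$.

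Let $\bar J(s)=\E_1[J\mid s]=\sum_iy_i\,g(s+h_i)/g(s)$. Stationarity gives
\[
Y=\sum_iy_iF_i=\sum_sg_{\vpi}(s)\bar J(s).
\]
By Lemma~\ref{lem:griffiths}, $\rho_i\le2T$ whenever $y_i>0$, so $\bar J(0)\le2TY$.

The law $g_{\vpi}$ is the mixture of the laws $\nu_k=(\boldsymbol\tau/T)^{*k}$ with $k\sim\Poi(T)$. For $k\ge1$ we have $\nu_k\le(e^{T+Y}/T)^kg^{*k}$. Jensen's inequality and \eqref{eq:tilt} give
\[
\sum_s\nu_k(s)\bar J(s)\le\log\sum_s\nu_k(s)\,\E_k[e^J\mid s]
\le k\Big(T+Y+\log\frac1T\Big)+kY(e-1).
\]
Averaging over $k$ yields $Y\le2TY+T\big(T+eY+\log(1/T)\big)$. For small $T$ this implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Let $\vx$ be stationary and put $\Delta=(\boldsymbol\tau-T\delta_0)-(\vy-Y\delta_0)$, so that $g_{\vpi}=\exp_*(\Delta)*g$. By Lemma~\ref{lem:total}, $Y$ is small and $|\Delta|\le2g$. Define
\[
\|u\|_k^2:=\sum_s\frac{u(s)^2}{g^{*k}(s)},\qquad D:=\|\Delta\|_1,\qquad I:=\|\Delta*g\|_1 .
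\]
Then $\sum_s|\Delta(s)|\le D$ and $D^2\le2\sum_s|\Delta(s)|\le4(T+Y)$. In particular $D$ is small. We show that $D=0$.

\emph{Two inequalities.} The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:conv}
\|u_1*\dots*u_k\|_k\le\|u_1\|_1\cdots\|u_k\|_1 .
\end{equation}
Next, suppose that $k\le8$ and $|u|\le2^8g^{*k}$, and write $w=g^{*k}/g$. By H\"older's inequality,
\[
\|u\|_1^2=\sum_s\frac{u^2}{g^{*k}}\,w
\le\|u\|_k^{3/2}\Big(2^{16}\sum_sg\,w^5\Big)^{1/4}.
\]
By \eqref{eq:tilt} and Jensen's inequality, the last sum is at most $\E_1[k^{5J}]\le C$. Therefore
\begin{equation}\label{eq:interp}
\|u\|_1\le C\|u\|_k^{3/4}.
\end{equation}

\emph{A lower bound on $I$.} The convolution inverse of $g$ is $\exp_*(Y\delta_0-\vy)$, whose absolute value is at most $e^{2Y}g$. Thus $|\Delta|\le e^{2Y}|\Delta*g|*g$. Since $\|g\|_1=1$, \eqref{eq:conv} gives $\|\Delta\|_2\le e^{2Y}I$. Also $|\Delta|\le2g\le2e^Yg^{*2}$, so \eqref{eq:interp} yields
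\begin{equation}\label{eq:lower}
D\le CI^{3/4}.
\end{equation}

\emph{An upper bound on $I$.} Put $\psi=(\Delta*g)/g$. Stationarity gives
\[
\sum_sg_{\vpi}\psi=\sum_i(\tau_i-y_i)(F_i-1)\le0,
\]
because $F_i<1$ only when $y_i=0$. Expand $g_{\vpi}=\sum_k\Delta^{*k}*g/k!$ on the left. The term $k=0$ vanishes and the term $k=1$ equals $I^2$.

For $2\le k\le7$, \eqref{eq:conv} and \eqref{eq:interp} give $\|\Delta^{*k}*g\|_1\le CD^{3k/4}$. These terms therefore contribute at most $CID^{3/2}$ in absolute value.

The remaining terms are dominated by $R=\sum_{k\ge8}|\Delta|^{*k}*g/k!$, whose total mass is at most $D^8$. We have $|\psi|\le2g^{*2}/g$, so $\psi(s)^2\le4\E_1[4^J\mid s]$. By \eqref{eq:tilt},
\[
\sum_sR\,\psi^2\le4\sum_{k\ge8}\frac{2^k}{k!}\,\E_{k+1}[4^J]
=4\sum_{k\ge8}\frac{2^k}{k!}\,e^{3(k+1)Y}\le C .
\]
Hence $\sum_sR|\psi|\le CD^4$. Altogether $I^2\le CID^{3/2}+CD^4$, which gives $I\le CD^{3/2}$.

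Combined with \eqref{eq:lower}, this yields $D\le CD^{9/8}$. For small $T$ it forces $D=0$, that is, $\vx=\vpi$.
\end{proof}

\section{Proof of the Poisson Limit}\label{app:limit}
\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The total jump rate of block $\kappa$ is $y_\kappa=-\frac{N^2}2\log(1-2z_\kappa/N^2)$. This change of variables tends to the identity in $C^2$ on compact sets. We may thus work with $\vy$, letting both it and its true value range over a compact subset of $(0,\infty)^{8m}$.

Let $\vn$ be the vector of numbers of jumps in the blocks, and let $c$ be the vector of numbers of violated checks in the cells. By symmetry, the syndrome is uniform given $(\vn,c)$. So $V_N$ and $\omega_N$ can be computed from
\[
p^N_{\vy}(c)=\sum_{\vn}\Poi_{\vy}(\vn)\,Q_N(c\mid\vn),
\]
where $\Poi_{\vy}$ is the product Poisson law and the kernel $Q_N$ does not depend on $\vy$.

For fixed $\vn$, the probability that two jumps share a vertex tends to zero. Hence $Q_N(\cdot\mid\vn)$ tends to the point mass at the observation of the limit model. Dominated convergence gives the claim on total variation. It also gives locally uniform convergence of the posterior law and moments of $\vn$, for each $c$ in the support of the limit model. This proves $\omega_N\to\omega_\infty$.

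The first two derivatives of $\log p_{\vy}^N(c)$ are linear combinations, with bounded continuous coefficients, of $1$ and the conditional means and covariances of $\vn$. It remains to prove that these are uniformly integrable under the true law. It suffices to bound the true expectation of $\E_{\vy}[|\vn|^3\mid c]$ uniformly in $N$, where $|\vn|=\sum_\kappa n_\kappa$.

We have $\E_{\vy}[e^{|\vn|}\mid c]\le C/p^N_{\vy}(c)$, so Jensen's inequality gives
\[
\E_{\vy}\big[|\vn|^3\mid c\big]\le\Big(C+\log\frac1{p_{\vy}^N(c)}\Big)^3 .
\]
For the true jump vector $\vn$, we have $p^N_{\vy}(c)\ge\Poi_{\vy}(\vn)Q_N(c\mid\vn)$. The variable $\log(1/\Poi_{\vy}(\vn))$ has a bounded third moment. Given $\vn$, the vector $c$ takes at most $(2|\vn|+1)^{4m}$ values, and $u\log^3(1/u)$ is bounded on $(0,1]$. So $\log(1/Q_N(c\mid\vn))$ has a bounded third moment as well. The same estimates hold in the limit model and justify differentiating $V_\infty$ term by term.
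\end{proof}

\section{Proof of the Rounding Lemma}\label{app:round}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
By \eqref{eq:weights},
\[
\frac{\mu_{k+1}}{\mu_k}=e^{m(\gamma-\Gamma_k)},\qquad
\Gamma_k:=\frac1m\sum_i\log\frac{A_i'+k+1}{B_i'-k},
\]
and $\Gamma_k$ increases with $k$ on the support of the weights. Call an event \emph{negligible} if its probability decays faster than every power of $\lambda$.

Put $\xi_i=A_i'/\lambda-1$ and $\zeta_i=B_i'/\lambda-1$. Their means are zero and their variances are $(\lambda-d)/\lambda^2$ and $(\lambda+d)/\lambda^2$. By the Poisson tail bound, outside a negligible event all of them are at most $\lambda^{-2/5}$ in absolute value. In that case, for $k\in\{j-1,j\}$, Taylor's formula gives
\[
\Gamma_k=\frac{2k+1}\lambda+\frac1m\sum_iU_i+O(\lambda^{-6/5}),\qquad
U_i:=\xi_i-\zeta_i-\frac{\xi_i^2-\zeta_i^2}2 .
\]

The $U_i$ are independent with mean $d/\lambda^2$. Truncating them at $\pm3\lambda^{-2/5}$ has no effect outside the negligible event, and changes their mean by $o(1/\lambda)$. By Hoeffding's inequality, for each fixed $\theta>0$ the truncated average deviates from its mean by more than $\theta/\lambda$ with probability at most $2\exp(-\theta^2\lambda^{3/10}/18)$. Hence, outside a negligible event,
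\[
\big|\lambda\Gamma_k-(2k+1+\beta)\big|\le\frac{1-\beta}4\qquad\text{for }k\in\{j-1,j\}.
\]

Together with $|\lambda\gamma-2j|\le(1-\beta)/2$, this shows that $\gamma-\Gamma_{j-1}$ and $\Gamma_j-\gamma$ are both at least $(1-\beta)/(4\lambda)$. By monotonicity of $\Gamma_k$,
\[
\mu_k\le\mu_j\exp\Big(-\frac{1-\beta}4\sqrt\lambda\,|k-j|\Big)\qquad\text{for all }k .
\]
On the negligible event, use $|k-j|\le A_1+B_1+d+|j|$ on the support of the weights, together with the Cauchy--Schwarz inequality. Thus $\E\langle(k-j)^2\rangle$ decays faster than every power of $\lambda$, uniformly in the admissible $\gamma$. The bounds on $K$ and $K'$ follow from Jensen's inequality and \eqref{eq:barV}.
\end{proof}

\section{Proof of Stability in All Directions}\label{app:hess}
\begin{proof}[Proof of Lemma~\ref{lem:hess}]
\emph{Block-constant directions.} Let $\bar\vz$ denote the layer totals of $\vz$, and let $\bar c$ denote the class counts. The law of $\bar c$ depends only on $\bar\vz$. By the chain rule,
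\[
V_\infty(\vz)=\bar V(\bar\vz)+\sum_{\bar c}p_{\vz^\circ}(\bar c)\,
\Dkl\big(p_{\vz^\circ}(\cdot\mid\bar c)\,\big\|\,p_{\vz}(\cdot\mid\bar c)\big).
\]
Every term of the sum is nonnegative and vanishes at $\vz_\infty$, since the cell counts split binomially at layer-constant points. Hence the Hessian of $V_\infty$ at $\vz_\infty$ is positive semidefinite.

Suppose that it vanishes in a direction $\vv$. Then $\bar\vv=0$ by hypothesis, and the conditional Fisher information in direction $\vv$ vanishes for every $\bar c$. Therefore $\partial_{\vv}p_{\vz}=0$ at $\vz_\infty$. The generating function of $p_{\vz}$ is
\[
\exp\sum_\kappa z_\kappa\big(u_{\kappa'}u_{\kappa''}-1\big),
\]
where $\kappa'$ and $\kappa''$ are the two cells joined by block $\kappa$. The monomials $u_{\kappa'}u_{\kappa''}$ are distinct, so $\vv=0$. Thus the Hessian of $V_\infty$ is positive definite. By Lemma~\ref{lem:limit}, for large $N$ the Hessian of $V$ at $\vz_N$ is positive definite on block-constant directions.

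\emph{All directions.} The group of permutations within classes fixes $\vpi$ and $\vz_N$, so it commutes with the Hessian of $V$. Let $\mathcal U_\ell$ be the space of functions on $W_\ell$ with sum zero. As a representation of this group,
\[
\R^n=\bigoplus_\ell(\R\oplus\mathcal U_\ell)\otimes(\R\oplus\mathcal U_{\ell+1}).
\]
Its irreducible components are isomorphic to $\R$, $\mathcal U_\ell$ or $\mathcal U_\ell\otimes\mathcal U_{\ell+1}$. Each of these contains a nonzero vector fixed by all permutations that preserve the cells. In $\mathcal U_\ell$, take the function equal to $1$ on one cell and $-1$ on the other; in the tensor products, take products of such functions.

The span of the eigenvectors of the Hessian with nonpositive eigenvalues is a subrepresentation. If it were nonzero, it would contain a nonzero vector fixed by the cell-preserving permutations. Such a vector is block-constant, contradicting the first part.
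\end{proof}

\end{document}
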